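# Identical Tasks Are Not the Best Case: Information-Theoretic Limits of Bayesian Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The epistemic uncertainty of a Bayesian meta-learner with $N$ meta-training tasks and $m$ samples per task is measured by the minimum excess meta-risk (MEMR) of Jose, Park and Simeone. This paper asks how small the MEMR can be when the single-task model, prior included, is fixed and only the relation among the tasks may vary. Identical tasks allow all data to be pooled and give an MEMR of order $1/m$. We show that this is far from the best case.

For regular models with $d\ge 2N$ parameters, the smallest MEMR under the log-loss is $m^{-1-b}$ up to logarithmic factors, where $b$ solves $\sum_{j=1}^N(1/b-1/j)^+=2/d$. For a scalar parameter and one meta-training task, it is $m^{-5/4}$. For all $d$ and $N$, we locate the exponent to within $2N/d$ and show that it grows linearly in $N$. Finally, one fixed hierarchical model can have MEMR $o(1/m)$ on a set of sample sizes of logarithmic density $N/(N+1)$, and this density is optimal.

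## 1 Introduction

**Epistemic uncertainty in meta-learning.** In Bayesian learning, the excess log-loss caused by not knowing the model parameter $W$ is the **minimum excess risk (MER)** [2]. Jose, Park and Simeone [1] extended this notion to a **hierarchical model**, in which the parameters of different tasks are i.i.d. given a hyperparameter $U$. They expressed the resulting **minimum excess meta-risk (MEMR)** as a conditional mutual information and bounded it from above. They also showed that it never exceeds the MER under the same marginal prior $P_W$. For a given $P_W$, unrelated tasks are therefore the worst case.

**The best case.** Which relation among tasks is the most helpful? In the experiments of [1], meta-learning gains more when the task parameters are less spread out. The obvious candidate is thus $U=W$, which makes every meta-training sample as good as a sample from the task of interest. It seems that nothing could be better, since all tasks have the same prior, input distribution and noise.

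The obvious candidate is not optimal. A data set of size $m$ reveals the digits of its task parameter down to scale $m^{-1/2}$, and an identical task mostly repeats them. The leading digits of *different* tasks can instead jointly determine the later digits of the task of interest. This effect is limited by conditional independence, which forces tasks to repeat one another with some probability.

**Contributions.** We determine the outcome of this trade-off under the log-loss.

1. We prove a lower bound on the MEMR that holds for every hierarchical model with marginal prior $P_W$. We construct models that attain it, up to logarithmic factors, whenever $d\ge2N$. A second lower bound settles the cases $d=1$, $N\le2$. In all other cases we obtain the exponent to within $2N/d$ and to within a constant factor.

2. We characterize how often a fixed hierarchical model can beat the order $1/m$. Identical tasks are asymptotically optimal for the MEMR summed over $m$. Nevertheless, the MEMR can be $o(1/m)$ on a set of logarithmic density $N/(N+1)$, and on no set of greater density. This holds for all $d$ and $N$.

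Proofs are given in the appendices.

## 2 Related Work

**Minimum excess risk.** The MER was introduced in [2], and rate-distortion lower bounds for a single task were derived in [4]. The upper bound on the MEMR in [1] was refined into an identity in [3]. Cumulative losses in hierarchical models were studied in [5]. These works analyze a given model, whereas we optimize over the hierarchy.

**The value of related tasks.** Learning curves of multi-task Gaussian processes are studied in [6, 7] as a function of the inter-task correlation, with identical tasks as the favorable extreme. Lower bounds are available for Gaussian linear hierarchies [8] and in a minimax setting [9]. None of these applies to every hierarchy with a given marginal. Source data can be more useful than target data when the source has a more favorable input distribution [10]. Our setting has no such asymmetry.

**Coding theory.** Two of our tools come from priority encoding transmission [11] and multilevel diversity coding [12]. They are the superposition of polynomial codes with different thresholds, each as in secret sharing [13], and the entropy chain in Step 3 of Appendix B.1. Balancing layers of a description against their failure probabilities is familiar from work on distortion exponents [14]. Appendix B.2 adapts the second-moment proof of Fisher's inequality for designs.

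Our problem adds two difficulties. The erasure probability is not given, since it arises from repetitions among tasks and competes with the code for the same digits. Also, the prior is prescribed exactly, so code symbols cannot be separated by guard intervals.

## 3 Problem Setting

We first describe the conventional model, which is fixed throughout, and then the hierarchies compatible with it. We write $\|\cdot\|$ for the maximum norm and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 3.1 Conventional Bayesian Learning

The parameter $W\sim P_W$ takes values in $\mathcal W\subseteq\mathbb R^d$. Given $W$, the training set $\mathbf Z=(Z_1,\dots,Z_m)$ and the test sample $Z=(X,Y)$ are i.i.d. with law $P_{Z|W}=P_X\otimes P_{Y|X,W}$. Under the log-loss [2],
$$\mathrm{MER}(m)=I(Y;W|X,\mathbf Z).$$

**Assumption 3.1.** There are constants $c_1,c_2>0$ such that, for all $w,w'\in\mathcal W$,
$$h^2(P_{Z|w},P_{Z|w'})\ge c_1\min\{\|w-w'\|^2,1\},\qquad D_{\rm KL}(P_{Z|w}\|P_{Z|w'})\le c_2\|w-w'\|^2 .$$

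**Assumption 3.2.** The prior has a finite fourth moment and a density $\pi$ that is bounded away from zero on some cube in $\mathcal W$. The periodized density $\bar\pi(w)=\sum_{z\in\mathbb Z^d}\pi(w+z)$ is positive and Lipschitz.

Both assumptions are in force throughout. The second implies that $\pi$ is bounded. It holds for nondegenerate Gaussian priors and for the uniform prior on $[0,1)^d$.

### 3.2 Bayesian Meta-Learning with a Given Marginal Prior

**Definition 3.1.** A **hierarchy for $P_W$** is a hyperprior $P_U$ on a standard Borel space, together with a kernel $P_{W|U}$, such that $\mathbb E_{P_U}[P_{W|U}]=P_W$.

Given $U$, the parameters $W_0,\dots,W_N$ are i.i.d. with law $P_{W|U}$. Each $W_i$ generates a data set $\mathbf Z_i$ of size $m$. Task $0$ is the **meta-test task**, with $W_0=W$ and $\mathbf Z_0=\mathbf Z$. The other $N\ge1$ tasks are the **meta-training tasks**. By [1],
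$$\mathrm{MEMR}(N,m)=I(Y;W|X,\mathbf Z,\mathbf Z_{1:N})\le \mathrm{MER}(m),$$
and the MEMR is non-increasing in $m$.

**Definition 3.2.** The **best-case MEMR**, denoted $\mathrm{MEMR}^\star(N,m)$, is the infimum of $\mathrm{MEMR}(N,m)$ over all hierarchies for $P_W$.

A learner that sees only one task cannot tell these hierarchies apart. Any difference in their MEMR is due to the relation among tasks.

We fix $N$ and $d$ and let $m$ grow. The positive constants $c,C$ may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on $N$ and the conventional model, never on the hierarchy.

## 4 Information-Theoretic Limits of the MEMR

We first study the best-case MEMR at a given sample size. We then turn to the behavior of one hierarchy across sample sizes.

### 4.1 Analysis of the Best-Case MEMR

**MEMR for identical tasks.** The benchmark follows from standard estimates.

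**Lemma 4.1.** We have $I(W;\mathbf Z)=\frac d2\log m+O(1)$ and $\mathrm{MER}(m)\asymp1/m$. For identical tasks, that is $U=W$, it follows that $\mathrm{MEMR}(N,m)=\mathrm{MER}((N+1)m)\asymp1/m$.

**Lower bound.** Let $b=b(N,d)$ be the unique solution in $(0,N)$ of the **water-filling equation**
$$\sum_{j=1}^N\Big(\frac1b-\frac1j\Big)^+=\frac2d. \tag{1}$$

**Theorem 4.1.** For all large $m$,
$$\mathrm{MEMR}^\star(N,m)\ge m^{-1-b}(\log m)^{-C}. \tag{2}$$
If $d=1$, then also
$$\mathrm{MEMR}^\star(N,m)\ge m^{-1-N/4}(\log m)^{-C}. \tag{3}$$

Equation (1) has the following interpretation. The data of a task reveal about $\frac d2\log m$ nats of its parameter. Suppose that $\lambda$ of these remain random given $U$. A meta-training task then repeats the visible digits of the meta-test task with probability about $e^{-\lambda}$, in which case it is nearly useless.

A large $\lambda$ makes repetitions rare but leaves fewer nats to describe $W$. Moreover, a digit of $W$ that must be recoverable from any $j$ useful tasks occupies $1/j$ of a digit in every task. The optimal allocation protects against all but $j$ tasks being useless exactly for $j>b$.

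**Upper bound.** Define
$$g=\max\Big\{\,b+1-\Big\lceil\frac{2N}d\Big\rceil,\ \ \max_{1\le j\le N}\min\Big\{\frac j2,\frac{d(N+1-j)}4\Big\}\Big\}. \tag{4}$$

**Theorem 4.2.** For all large $m$,
$$\mathrm{MEMR}^\star(N,m)\le C\Big(\frac{\log m}m\Big)^{1+g}.$$
Furthermore, there is a single hierarchy for $P_W$ with $\mathrm{MEMR}(N,m)\le m^{-1-g+o(1)}$ along an infinite sequence of sample sizes.

The two theorems give our main result.

**Corollary 4.3.** Up to powers of $\log m$,
$$\mathrm{MEMR}^\star(N,m)=\begin{cases}m^{-1-b}&\text{if } d\ge2N,\\ m^{-1-N/4}&\text{if } d=1\text{ and }N\le2.\end{cases}$$
For all $d$ and $N$, we have $\max\{b-2N/d,\ N/6\}\le g\le b<N$.

The first case uses $\lceil 2N/d\rceil=1$. The second case and the bound $N/6$ follow by taking $j=\lceil N/3\rceil$ in (4).

In particular, the problem with one meta-training task is solved in every dimension. The exponent is $5/4$ for $d=1$ and $1+d/(d+2)$ for $d\ge2$. Since $g>0$, related data can be polynomially more valuable than the same amount of data from the meta-test task itself, in every model satisfying our assumptions.

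### 4.2 Dependence on $m$ for a Fixed Hierarchy

The hierarchy attaining the first bound of Theorem 4.2 depends on $m$. The next result shows that no hierarchy can enjoy this gain at all sample sizes.

**Proposition 4.4.** Every hierarchy for $P_W$ satisfies
$$\sum_{j=0}^{m-1}\mathrm{MEMR}(N,j)\ge\frac{I(W;\mathbf Z)}{N+1}=\frac{d}{2(N+1)}\log m+O(1). \tag{5}$$
Identical tasks attain this bound up to $O(1)$.

Identical tasks are thus optimal on average. They spread the unavoidable total in (5) evenly over $\log m$. Other hierarchies can concentrate it on a small set of scales.

To quantify this, recall that the **logarithmic density** of $\mathcal S\subseteq\mathbb N$ is the limit of $(\log m)^{-1}\sum_{j\in\mathcal S,\,j\le m}1/j$. The upper logarithmic density is the corresponding limit superior.

**Theorem 4.5.** The following hold for all $d$ and $N$.

(i) If a hierarchy for $P_W$ has $m\,\mathrm{MEMR}(N,m)\to0$ along $\mathcal S$, then $\mathcal S$ has upper logarithmic density at most $N/(N+1)$.

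(ii) Some hierarchy for $P_W$ has $m\,\mathrm{MEMR}(N,m)\to0$ along a set of logarithmic density $N/(N+1)$.

With nine meta-training tasks, for example, one fixed hierarchy beats identical tasks by an unbounded factor on 90% of all scales.

### 4.3 Note on the Role of Conditional Independence

Suppose that $(W_0,\dots,W_N)$ were only required to be exchangeable with marginal $P_W$. The excess risk could then be as small as $C(\log m/m)^{N+1}$, as shown in Appendix C.4. Such models still satisfy $I(W;\mathbf Z_{0:N})\le(N+1)I(W;\mathbf Z)$. Since $b<N$, Theorem 4.1 cannot be obtained by inserting this inequality into a rate-distortion bound. It depends on the tasks being conditionally i.i.d.

## 5 Examples

Consider the regression model $Y=W^\top\phi(X)+\xi$, with standard Gaussian noise $\xi$ and a nondegenerate Gaussian prior. Assume that $\mathbb E[\phi\phi^\top]$ is finite and positive definite. With $\Delta=w-w'$,
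$$D_{\rm KL}=\tfrac12\mathbb E(\Delta^\top\phi)^2,\qquad h^2=2\,\mathbb E\big[1-e^{-(\Delta^\top\phi)^2/8}\big].$$
Assumption 3.1 follows from $1-e^{-t^2y}\ge\min\{t^2,1\}(1-e^{-y})$ for $y\ge0$ and compactness of the unit sphere.

**Sinusoidal regression.** The model $Y=W\sin X+\xi$ of [1] has $d=1$. Its best-case MEMR is $m^{-5/4}$ for $N=1$ and $m^{-3/2}$ for $N=2$, up to logarithmic factors.

For $N=1$, the construction is easy to describe. The hyperparameter contains a random line over a prime field of size $p\asymp(m/\log m)^{1/4}$. The leading digits of each amplitude encode a random point on the line, and the next digit is the slope. One point says nothing about the slope, while two distinct points determine it. The risk is dominated by the event that the two points coincide, whose probability is of order $1/p$.

**Ten parameters.** For $d=10$, Corollary 4.3 gives the following exponents $\beta$ in the rate $m^{-\beta}$.

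| $N$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Identical tasks | 1 | 1 | 1 | 1 | 1 |
| Best hierarchy | 11/6 | 17/7 | 91/31 | 167/47 | 53/13 |

## 6 Conclusion

This paper studied the smallest epistemic uncertainty that Bayesian meta-learning can achieve for a given single-task model. Identical tasks are asymptotically optimal on average over sample sizes, but polynomially suboptimal at any given large sample size. The extremal hierarchies are artificial. They show that a lower bound of order $1/m$ requires assumptions on the hierarchy, however regular the individual tasks are.

The exact exponent remains open when $d<2N$, apart from the cases $d=1$, $N\le2$. We have not determined the logarithmic factors or treated $N$ growing with $m$.

## Appendix A: Preliminaries and Proof of Lemma 4.1

Let $[w]_s=\lfloor2^sw\rfloor\in\mathbb Z^d$ and $r=\lceil\frac12\log_2m\rceil$. We call $T_i=[W_i]_r$ the **cell** of task $i$. In each cell $t$ that meets $\mathcal W$, fix a point $w(t)\in\mathcal W$.

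Comparison with the probability mass function proportional to $(1+\|z\|)^{-d-1}$ shows that every random $\zeta\in\mathbb Z^d$ satisfies
$$H(\zeta)\le C+(d+1)\,\mathbb E\log(1+\|\zeta\|). \tag{6}$$
Since $T_0$ is determined by $\lfloor W\rfloor$ and $dr$ further bits, $H(T_0)\le dr\log2+C$.

*Proof of Lemma 4.1.* Write $I_m=I(W;\mathbf Z)$. Then
$$I_m\le H(T_0)+m\,\mathbb E D_{\rm KL}(P_{Z|W}\|P_{Z|w(T_0)})\le\tfrac d2\log m+C.$$
For an independent copy $\tilde W$ of $W$, the inequality of Haussler and Opper [15] states that
$$I_m\ge-\mathbb E_W\log\mathbb E_{\tilde W}\exp\big(-\tfrac m2h^2(P_{Z|W},P_{Z|\tilde W})\big).$$
As $\pi$ is bounded, the inner expectation is at most $Cm^{-d/2}$. This proves the first claim.

By the chain rule, $I_m=\sum_{j<m}\mathrm{MER}(j)$. Since the MER is non-increasing, $\frac m2\mathrm{MER}(m)\le I_m-I_{\lfloor m/2\rfloor}\le C$. Likewise, $Bm\,\mathrm{MER}(m)\ge I_{Bm}-I_m\ge1$ for a large constant integer $B$. ∎

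As in [1, 2], we use posterior sampling. Draw a second copy of all latent variables from their posterior given $\mathbf Z_{0:N}$, and mark it with primes. Put $e=\min\{\|W_0-W_0'\|,1\}$.

**Lemma A.1.** (i) We have $\frac{c_1}4\mathbb Ee^2\le\mathrm{MEMR}(N,m)\le c_2\,\mathbb E\|W_0-W_0'\|^2$.

(ii) Let $\epsilon_m=C_0\sqrt{\log m/m}$ and $G=\{\max_i\|W_i-W_i'\|\le\epsilon_m\}$. For a suitable constant $C_0$ and all large $m$,
$$\mathbb E\big[\|W_0-W_0'\|^2\mathbf 1_{G^c}\big]\le Cm^{-N-2}.$$

*Proof.* (i) The test input is independent of the parameters and data, so the MEMR equals $\mathbb ED_{\rm KL}(P_{Z|W_0}\|P_{Z|\mathbf Z_{0:N}})$. The second argument is the conditional mean of $P_{Z|W_0'}$, and convexity gives the upper bound. The inequality $h^2\le D_{\rm KL}$ and the triangle inequality give $\mathbb Eh^2(P_{Z|W_0},P_{Z|W_0'})\le4\,\mathrm{MEMR}$. This proves the lower bound.

(ii) Let $A=2N+4$. Take an $m^{-A-1}$-net of $\mathcal W\cap[-m^A,m^A]^d$ with at most $m^C$ points, and let $\hat W_i$ maximize the likelihood of $\mathbf Z_i$ over the net.

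We have $\|W_i\|>m^A$ with probability at most $Cm^{-A}$. Otherwise, by Pinsker's inequality, replacing $W_i$ by its nearest net point changes the law of $\mathbf Z_i$ by at most $Cm^{-A}$ in total variation. Under that net point, a given competitor at distance at least $\epsilon\le1$ has at least as large a likelihood with probability at most $(1-h^2/2)^m\le \exp(-c_1m\epsilon^2/2)$.

For large $C_0$, a union bound gives $P(\|W_i-\hat W_i\|>\epsilon_m/2)\le Cm^{-A}$. The same bound holds for $W_i'$, so $P(G^c)\le Cm^{-A}$. The claim follows from Cauchy–Schwarz and the finite fourth moment. ∎

## Appendix B: Proof of Theorem 4.1

Fix any hierarchy. By Lemma A.1(i), it suffices to bound $\mathbb Ee^2$ from below.

### B.1 Proof of (2)

In this subsection, logarithms and entropies are in base 2. Let $a$ be any number with $\mathbb Ee^2\le4^{-a}$. We show that
$$a\le(1+b)r+O(\log\log m),$$
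which implies (2). Define
$$p=P_{T_0|U}(T_0|U),\qquad\Lambda=\lceil\log(1/p)\rceil,\qquad\lambda=H(T_0|U).$$
Then $\mathbb E\Lambda\le\lambda+1\le dr+C$. Comparison with a geometric distribution gives $H(\Lambda)=O(\log\log m)$. For $0\le j\le N$, set
$$R_j=\max\{r,\lfloor a-(N-j)\Lambda/2\rfloor\},\qquad\rho_j=\mathbb ER_j,\qquad S_j=(\Lambda,[W_0]_{R_j}).$$
Each $S_j$ is a function of $(U,W_0)$. It determines $(\Lambda,T_0)$ and, for $j\ge1$, also $S_{j-1}$.

**Step 1: the cells of $j$ meta-training tasks nearly determine $S_j$.** We claim that
$$H(S_j|\Lambda,T_{0:j})\le C. \tag{7}$$

Let $P$ be the joint law of $(U,W_{0:N},\mathbf Z_{0:N},W_0')$, and define the probability measure
$$dP_j=p^{-(N-j)}\,\mathbf 1\{T_{j+1}=\dots=T_N=T_0\}\,dP.$$
Under $P_j$, the last $N-j$ tasks are forced into the cell of the meta-test task. Clearly $\mathbb E_{P_j}[p^{N-j}e^2]\le4^{-a}$.

Obtain $Q_j$ from $P_j$ by drawing each $\mathbf Z_i$ from $P_{Z|w(T_i)}^{\otimes m}$, while keeping the kernel that generates $W_0'$ from the data. Then:

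- the law of $(U,W_{0:j})$ is the same under $P$, $P_j$ and $Q_j$;
- $D_{\rm KL}(Q_j\|P_j)\le Cm4^{-r}\le C$;
- under $Q_j$, the variable $W_0'$ is independent of $(U,W_0)$ given $T_{0:j}$.

Let $W''$ be the coordinatewise projection of $W_0'$ onto the closure of cell $T_0$. Put $F=2^{R_j}\|W_0-W''\|$. Since $\|W_0-W''\|\le\min\{e,2^{-r}\}$ and $2^{-\Lambda}\le p$,
$$F^2\le1+4^ap^{N-j}e^2 .$$
Thus $\mathbb E_{P_j}F^2\le2$, and the Donsker–Varadhan inequality gives
$$\mathbb E_{Q_j}\log(1+F^2)\le D_{\rm KL}(Q_j\|P_j)+\log3\le C.$$

The vector $\zeta=[W_0]_{R_j}-[W'']_{R_j}$ satisfies $\|\zeta\|\le1+F$. By (6), its entropy under $Q_j$ is at most $C$. Since $(\Lambda,W'',\zeta)$ determines $S_j$, the first and third properties above yield
$$H(S_j|\Lambda,T_{0:j})=H_{Q_j}(S_j|\Lambda,T_{0:j},W'')\le H_{Q_j}(\zeta)\le C.$$

**Step 2: the entropy of $S_j$.** A value of $S_j$ with $R_j=s$ has probability at most $\|\pi\|_\infty2^{-ds}$. Conversely, $S_j$ is specified by $\Lambda$, $T_0$ and $d(R_j-r)$ further bits. Hence
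$$d\rho_j-C\le H(S_j)\le d\rho_j+O(\log\log m). \tag{8}$$
By (7), $H(S_0)\le H(\Lambda)+H(T_0)+C$. Together with (8), this gives
$$\rho_0\le r+O(\log\log m). \tag{9}$$

**Step 3: the information carried by one task.** Let $\gamma_j=\rho_j-\rho_{j-1}$. By (7) and (8),
$$I(T_{1:j};S_j|S_{j-1})=H(S_j)-H(S_{j-1})-H(S_j|S_{j-1},T_{1:j})\ge d\gamma_j-O(\log\log m).$$
Consequently,
$$\frac{H(T_{1:j}|S_{j-1})}j\ge\frac{d\gamma_j}j+\frac{H(T_{1:j}|S_j)}j-O(\log\log m). \tag{10}$$

Given $S_j$, the cells $T_1,\dots,T_N$ are exchangeable. Their successive conditional entropies are therefore non-increasing, and for $j<N$,
$$\frac{H(T_{1:j}|S_j)}j\ge\frac{H(T_{1:j+1}|S_j)}{j+1}.$$
At the two ends, $H(T_1|S_0)\le dr+C$ and $H(T_{1:N}|S_N)\ge H(T_{1:N}|U,W_0)=N\lambda$. Chaining (10) over $j=1,\dots,N$ gives
$$\frac\lambda d+\sum_{j=1}^N\frac{\gamma_j}j\le r+O(\log\log m). \tag{11}$$

**Step 4: water-filling.** Since $0\le R_j-R_{j-1}\le\Lambda/2+1$, we have $0\le\gamma_j\le\lambda/2+2$. By (1) and (11),
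$$\frac{\rho_N-\rho_0}b=\sum_j\frac{\gamma_j}j+\sum_j\gamma_j\Big(\frac1b-\frac1j\Big)\le\sum_j\frac{\gamma_j}j+\Big(\frac\lambda2+2\Big)\frac2d\le r+O(\log\log m).$$
Combining this with (9) and $a\le\rho_N+1$ completes the proof. ∎

### B.2 Proof of (3)

Let $d=1$. Take an interval in $\mathcal W$ on which $\pi\ge c$. Divide it into $K\asymp\sqrt m$ equal bins of length at most $1/(2\sqrt{c_2m})$.

**A common component in each bin.** Let $w_0<\dots<w_n$ lie in bin $t$, and let $q_i$ be densities of $P_{Z|w_i}^{\otimes m}$ with respect to a common measure. Pointwise,
$$\min_iq_i\ge q_0-\sum_{i=1}^n(q_{i-1}-q_i)^+ .$$
Pinsker's inequality then gives $\int\min_iq_i\ge1-\sqrt{c_2m}\,(w_n-w_0)\ge1/2$. Pass to a countable dense subset of the bin, and then use continuity in total variation. We obtain a probability measure $\mu_t$ with
$$P_{Z|w}^{\otimes m}\ge\mu_t/2\quad\text{for every $w$ in bin $t$}. \tag{12}$$

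**Two comparable intervals in each bin.** Split each bin into $2J$ equal intervals and keep every second one. The retained intervals have prior mass at least $c/(KJ)$ and mutual distance at least $c/(KJ)$. For such an interval $E$, Jensen's inequality gives
$$\alpha(E):=\mathbb E\big[P_{W|U}(E)^{N+1}\big]\in\big[(c/(KJ))^{N+1},1\big].$$
Take $J=\lceil C\log m\rceil$ with $C$ large. By the pigeonhole principle, bin $t$ contains two retained intervals $E_t,\tilde E_t$ whose values of $\alpha$ are within a factor of two.

For $\mathbf t=(t_0,\dots,t_N)$, define
$$A(\mathbf t)=P(W_i\in E_{t_i}\text{ for all }i),\qquad\tilde A(\mathbf t)=P(W_i\in\tilde E_{t_i}\text{ for all }i),$$
and let $\Sigma=\sum_{\mathbf t}\min\{A(\mathbf t),\tilde A(\mathbf t)\}$.

All these events are disjoint. On either event indexed by $\mathbf t$, the conditional law of the data dominates $2^{-N-1}\bigotimes_i\mu_{t_i}$, by (12). Every value of $W_0'$ is at distance at least $c/(KJ)$ from one of $E_{t_0}$ and $\tilde E_{t_0}$. Therefore
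$$\mathbb Ee^2\ge c(KJ)^{-2}\,\Sigma. \tag{13}$$

**A second-moment bound on $\Sigma$.** The diagonal terms give $\Sigma\ge\frac12\sum_t\max\{\alpha(E_t),\alpha(\tilde E_t)\}$. Hence this maximum is at most $4\Sigma/K$ on a set $\mathcal T$ of at least $K/2$ bins. By Hölder's inequality, $\max\{A,\tilde A\}\le4\Sigma/K$ on $\mathcal T^{N+1}$.

Let $\tilde U$ be an independent copy of $U$. Jensen's inequality gives
$$\frac{4\Sigma^2}K\ge\sum_{\mathbf t\in\mathcal T^{N+1}}A(\mathbf t)\tilde A(\mathbf t)=\mathbb E\Big[\Big(\sum_{t\in\mathcal T}P_{W|U}(E_t)P_{W|\tilde U}(\tilde E_t)\Big)^{N+1}\Big]\ge\Big(\frac c{KJ^2}\Big)^{N+1}.$$
Thus $\Sigma\ge cK^{-N/2}J^{-N-1}$. By (13), $\mathbb Ee^2\ge c\,m^{-1-N/4}(\log m)^{-N-3}$. ∎

## Appendix C: Proof of Theorem 4.2

### C.1 Construction of the Hierarchy

**Reduction to a uniform fractional part.** Let $\bar\pi_i(\cdot|w_1,\dots,w_{i-1})$ be the successive conditional densities of $\bar\pi$ on the unit cube, extended periodically. The Knothe–Rosenblatt map
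$$\Phi_i(w)=\int_0^{w_i}\bar\pi_i(s|w_1,\dots,w_{i-1})\,ds$$
satisfies $\Phi(w+z)=\Phi(w)+z$ for $z\in\mathbb Z^d$, and makes $\Phi(W)\bmod1$ uniform. It is Lipschitz and triangular, with diagonal derivatives bounded away from zero. It is therefore bi-Lipschitz.

Reparametrizing by $\Phi$ preserves the MEMR, Assumption 3.1 and the finite fourth moment. We may thus assume that $W\bmod1$ is uniform.

It now suffices to construct variables $\Theta_i\in[0,1]^d$ that are i.i.d. given $U$ and marginally uniform. Each $W_i$ is then drawn independently from the law of $W$ given $W\bmod1=\Theta_i$.

**One stage.** A stage is specified by an integer $\ell\ge2$, a nonempty set $\mathcal J\subseteq\{1,\dots,N\}$, and distinct primes $p_j>2\ell$ for $j\in\mathcal J$. Put
$$k=2\ell\prod_{j\in\mathcal J}p_j,\qquad\delta_i=\prod_{j\in\mathcal J,\ j\le i}p_j^{-j}\quad(0\le i\le N).$$
Identify $\mathbb Z_{p_j}^d$ additively with the field $\mathbb F_j$ of order $p_j^d$. By the Chinese remainder theorem,
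$$\mathbb Z_k^d\cong\mathbb Z_{2\ell}^d\times\prod_{j\in\mathcal J}\mathbb F_j .$$

The hyperparameter of the stage consists of a vector $\sigma\in\{0,1\}^d$ and, for each $j\in\mathcal J$, a polynomial $f_j$ over $\mathbb F_j$ of degree at most $j$. All of these are independent and uniform.

List the non-constant coefficients in order of increasing $j$, and within $f_j$ from degree $j$ down to degree 1. Read each coefficient of $f_j$ as a vector of $d$ digits in base $p_j$. This list is the mixed-radix expansion of a point $v$, which is uniform on $\delta_N\mathbb Z^d\cap[0,1)^d$. The polynomials with $j\le i$ determine $v$ down to scale $\delta_i$.

Task $i$ independently draws a uniform **type** $\tau_i\in\{0,\dots,\ell-1\}^d$. Reduction modulo $p_j$ embeds the types in $\mathbb F_j$. Set
$$t_i=\big(\tau_i+\ell\sigma,\ (f_j(\tau_i))_{j\in\mathcal J}\big)\in\mathbb Z_k^d,\qquad\Theta_i=\frac{t_i+v+\delta_N\Theta_i^+}k. \tag{14}$$
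Here $t_i$ is represented in $\{0,\dots,k-1\}^d$, and $\Theta_i^+\in[0,1]^d$ is a remainder.

The vector $\tau_i+\ell\sigma$ is uniform on $\mathbb Z_{2\ell}^d$, and the constant coefficients are uniform. Hence $t_i$ is uniform and independent of $v$. So $(t_i+v)/\delta_N$ is a uniform digit vector in base $k/\delta_N$.

**Concatenation.** Take independent stages $n=1,2,\dots$, and let the output of stage $n+1$ be the remainder in stage $n$. Let $U$ collect the hyperparameters of all stages. The outputs $\Theta_i$ of the first stage are i.i.d. given $U$. Each has independent uniform digits and is therefore uniform. This defines a hierarchy for $P_W$.

Put
$$M_0=1,\qquad K_n=M_{n-1}k_n,\qquad M_n=K_n/\delta_N^{(n)}.$$
The output of stage $n$ for task $i$ is congruent to $M_{n-1}W_i$ modulo 1.

### C.2 Decoding without Guard Intervals

A noisy value of $\Theta_i$ need not determine $t_i$. However, all tasks share the offset $v$, so the differences $t_i-t_0$ can be read exactly. These differences determine the top coefficient of the first polynomial, which in turn locates the offset.

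**Lemma C.1.** Consider two realizations of (14), with arbitrary remainders. Suppose that $\Theta_i$ and $\Theta_i'$ are within distance $1/(4k)$ modulo 1 for all $0\le i\le N$. If $\tau_0,\dots,\tau_N$ take $D+1$ distinct values, then $\Theta_0$ and $\Theta_0'$ are within distance $\delta_D/k$ modulo 1.

*Proof.* Let $j_1=\min\mathcal J$. If $D<j_1$, then $\delta_D=1$ and there is nothing to prove. Assume $D\ge j_1$.

Put $V_i=v+\delta_N\Theta_i^+$. Write $k(\Theta_i-\Theta_i')\equiv\eta_i\pmod k$ with $\|\eta_i\|\le1/4$. Then $\nu_i=\eta_i-V_i+V_i'$ is an integer vector congruent to $t_i-t_i'$ modulo $k$. All the primes are at least 5, so
$$\|\nu_i-\nu_0\|\le\tfrac12+2\delta_N<1.$$
Hence all $\nu_i$ equal one vector $\nu$.

Reducing modulo $2\ell$ gives
$$\tau_i-\tau_i'\equiv\nu-\ell(\sigma-\sigma')\pmod{2\ell}. \tag{15}$$
The entries on the left lie in $(-\ell,\ell)$. Thus $\tau_i'=\tau_i+s$ for an integer vector $s$ that does not depend on $i$.

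Reducing modulo $p_j$ shows that the polynomial $f_j(x)-f_j'(x+s)-\nu$ has $D+1$ distinct roots in $\mathbb F_j$. It is therefore the zero polynomial for every $j\in\mathcal J$ with $j\le D$.

In particular, $f_{j_1}$ and $f'_{j_1}$ have the same coefficient of $x^{j_1}$. The first digits of $v$ and $v'$ then agree, so $\|V_0-V_0'\|\le1/5$. It follows that $\|\nu\|\le1/4+1/5$, and hence $\nu=0$.

Now (15) and $\|s\|<\ell$ force $s=0$. So $f_j=f_j'$ for all $j\in\mathcal J$ with $j\le D$, and $\|\eta_0\|=\|V_0-V_0'\|\le\delta_D$. ∎

**Lemma C.2.** Let $\ell$ and $\delta_i$ be the parameters of stage $n$. If $m$ is large and $\epsilon_m\le1/(4K_n)$, then
$$\mathrm{MEMR}(N,m)\le C\sum_{i=0}^N\ell^{-d(N-i)}\min\{\epsilon_m,\delta_i/K_n\}^2+Cm^{-N-2}. \tag{16}$$

*Proof.* On the event $G$ of Lemma A.1, apply Lemma C.1 to stage $n$ of the true latent variables and of their posterior copy. The distances modulo 1 are $M_{n-1}\|W_i-W_i'\|\le1/(4k_n)$. Hence $\|W_0-W_0'\|\le\min\{\epsilon_m,\delta_D/K_n\}$ on $G$.

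The $N+1$ types are independent and uniform on $\ell^d$ values, so $P(D=i)\le C\ell^{-d(N-i)}$. Lemma A.1 now gives (16). ∎

### C.3 Choice of Parameters

By Bertrand's postulate, the interval $(y,2^Ny]$ contains at least $N$ primes when $y\ge1$. For any exponents $\theta_j\ge1$, we can therefore choose distinct primes $p_j>2\ell$ with $p_j\asymp\ell^{\theta_j}$. Then $k\asymp\ell^\kappa$, where $\kappa=1+\sum_{j\in\mathcal J}\theta_j$.

We choose $\mathcal J$ and the exponents so that
$$\Gamma:=\sum_{i=0}^N\ell^{-d(N-i)}\delta_i^2\le Ck^{-2g}. \tag{17}$$

**The first term in (4).** Let $q=\lceil2N/d\rceil$, and suppose that $g=b-q+1$. Recall that $g>0$. Take
$$\mathcal J=\{j:\ g<j\le N,\ \ j\equiv N+1\ (\mathrm{mod}\ q)\},\qquad\theta_j=\frac{dq}{2j}\ge1.$$
This set is nonempty because it contains $N+1-q$.

Each $j\in\mathcal J$ with $j\le i$ contributes a factor of order $\ell^{-dq}$ to $\delta_i^2$. At most $(N-i)/q$ elements of $\mathcal J$ exceed $i$. Hence $\Gamma\le C\ell^{-dq|\mathcal J|}$. It remains to check that $dq|\mathcal J|\ge2g\kappa$, or equivalently
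$$q\sum_{j\in\mathcal J}\Big(\frac1g-\frac1j\Big)\ge\frac2d. \tag{18}$$
Every integer $i\in(b,N]$ lies in exactly one block $\{j,\dots,j+q-1\}$ with $j\in\mathcal J$. For that $j$,
$$\frac1g-\frac1j\ge\frac1{b-q+1}-\frac1{i-q+1}\ge\frac1b-\frac1i.$$
Summing over $i$ and using (1) proves (18).

**The second term in (4).** Take $\mathcal J=\{j\}$ for the maximizing $j$, and $\theta_j=1$. Then $k\asymp\ell^2$ and $\Gamma\le C(\ell^{-d(N+1-j)}+\ell^{-2j})$. This is (17).

**Completion of the proof.** Use these parameters in the first stage, with $\ell=\lfloor c\,\epsilon_m^{-1/\kappa}\rfloor$, and choose the later stages arbitrarily. For small $c$, we have $k\le1/(4\epsilon_m)$ and $k\asymp1/\epsilon_m$. By (16) and (17),
$$\mathrm{MEMR}(N,m)\le Ck^{-2-2g}+Cm^{-N-2}\le C(\log m/m)^{1+g}.$$

For the second assertion, use the same $\mathcal J$ and $\theta_j$ in every stage. Let $\ell_n$ grow so fast that $\log M_{n-1}=o(\log k_n)$. Let $m_n\ge3$ be the least integer with $\epsilon_{m_n}\le1/(4K_n)$. Then $K_n$ and $k_n$ both equal $m_n^{1/2+o(1)}$, and (16) and (17) give $\mathrm{MEMR}(N,m_n)\le m_n^{-1-g+o(1)}$. ∎

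### C.4 Exchangeable Tasks

To prove the claim in Section 4.3, use one stage with independent uniform remainders. Take $\ell=N+1$ and $\mathcal J=\{N\}$, and choose $p_N\asymp1/\epsilon_m$ with $k\le1/(4\epsilon_m)$. Draw the types *without replacement*.

The tasks are then exchangeable with marginal $P_W$, and $D=N$ always. Lemmas A.1 and C.1 do not use conditional independence of the tasks. They bound the excess risk by $C(\delta_N/k)^2+Cm^{-N-2}\le C(\log m/m)^{N+1}$.

## Appendix D: Proof of Proposition 4.4

Reveal the data in $m$ rounds, each containing one sample from every task, and expand $I(W_{0:N};\mathbf Z_{0:N})$ by the chain rule.

Given $W_i$, the sample $Z^i_{j+1}$ of task $i$ in round $j+1$ is independent of the other parameters and of all earlier samples. Its term in the expansion is therefore
$$I(W_i;Z^i_{j+1}|\text{earlier samples})=I(W_i;Z^i_{j+1})-I(\text{earlier samples};Z^i_{j+1}).$$
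Keeping only the first $j$ rounds among the earlier samples can only increase this quantity. By symmetry of the tasks and independence of the inputs, the result is $\mathrm{MEMR}(N,j)$. Hence
$$I(W;\mathbf Z)\le I(W_{0:N};\mathbf Z_{0:N})\le(N+1)\sum_{j<m}\mathrm{MEMR}(N,j).$$

For identical tasks, monotonicity of the MER gives
$$\sum_{j<m}\mathrm{MER}((N+1)j)\le\mathrm{MER}(0)+\frac{I_{(N+1)m}}{N+1}.$$
Lemma 4.1 completes the proof. ∎

## Appendix E: Proof of Theorem 4.5

**Part (i).** Fix an integer $B\ge2$, and partition the positive integers into blocks $[B^s,B^{s+1})$, $s\ge0$. Let $\varphi_n$ be the fraction of the first $n$ blocks that meet $\mathcal S$. The upper logarithmic density of $\mathcal S$ is at most $\limsup_n\varphi_n$.

Since the MEMR is at most the MER, its sum over any block is at most
$$I_{B^{s+1}}-I_{B^s}\le\tfrac d2\log B+C,$$
where $C$ does not depend on $B$ or $s$.

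Suppose that block $s$ meets $\mathcal S$. By monotonicity in $m$, the MEMR is $o(B^{-s})$ throughout block $s+1$. Its sum over that block is therefore $o(1)$ as $s\to\infty$. Applying (5) with $m=B^n$ gives
$$\frac{d}{2(N+1)}\,n\log B\le(1-\varphi_n)\,n\Big(\frac d2\log B+C\Big)+o(n).$$
Letting $n\to\infty$ and then $B\to\infty$ bounds the upper logarithmic density by $N/(N+1)$.

**Part (ii).** Use the hierarchy of Appendix C.1. In stage $n$, take $\mathcal J=\{N\}$, $\ell_n=n^3+1$, and a prime in $(2^n\ell_n,2^{n+1}\ell_n]$. Then
$$\log\frac{K_n}{M_{n-1}}=n\log2+O(\log n),\qquad\log\frac{M_n}{K_n}=Nn\log2+O(\log n), \tag{19}$$
and $\log M_n\asymp n^2$. Let $\mathcal S$ consist of the integers in the intervals
$$n^3K_n^2\le m\le M_n^2/n.$$

On the $n$th interval, $\epsilon_m^2\le Cn^2/m\le C/(nK_n^2)$. So Lemma C.2 applies for large $n$. Bound the term $i=N$ in (16) using $\delta_N/K_n=1/M_n$, and bound the other terms using $\epsilon_m$. This gives
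$$\mathrm{MEMR}(N,m)\le C\big(M_n^{-2}+n^{-3}\epsilon_m^2+m^{-N-2}\big)\le\frac C{nm}.$$
Thus $m\,\mathrm{MEMR}(N,m)\to0$ along $\mathcal S$.

By (19), the $n$th interval occupies a fraction $N/(N+1)+o(1)$ of $[M_{n-1}^2,M_n^2]$ on the logarithmic scale. Since $\log M_n/\log M_{n-1}\to1$, the logarithmic density of $\mathcal S$ exists and equals $N/(N+1)$. ∎
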